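\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Single-Swap MCMC of Optimal Order for the Uniform Sampling of Binary Matrices with Fixed Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang proved that the Rectangle Loop algorithm for sampling $m\times n$ binary matrices with fixed margins dominates the swap algorithm in Peskun's order. We show that both algorithms nevertheless have worst-case relaxation time of order $m^2n^2$. We then propose the Weighted Rectangle algorithm. It also makes at most one swap per step and dominates the swap algorithm, and its relaxation time is $O(mn)$ for all margins. No reversible single-swap chain has a smaller worst-case order. The proof rests on a weighted strengthening of the Poincar\'e inequality of Fu, Qin and Wang.
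\end{abstract}

\section{Introduction}
Ecologists record which species live at which sites in a binary matrix. To decide whether a pattern in this matrix is surprising, they compare it with a uniformly random matrix having the same row and column sums. The same computation appears in tests of the Rasch model, and in network analysis, where the matrix describes a bipartite graph with given degrees.

One family of algorithms for this problem uses importance sampling \cite{CDHL}. Another uses Markov chains, beginning with the swap algorithm \cite{BC}. Some later chains change many entries at once, such as the Curveball algorithm \cite{Ver,Str} and the Snake algorithm \cite{NWZ}. Wang's Rectangle Loop algorithm \cite{Wang} keeps the single swap and chooses it more carefully. The main theorem of \cite{Wang} states that this chain has the uniform stationary distribution and dominates the swap chain in Peskun's order \cite{Pes}. It gives no rate of convergence.

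Kannan, Tetali and Vempala \cite{KTV} conjectured that the swap chain mixes in polynomial time. Tikhomirov and Youssef \cite{TY} obtained sharp estimates for sparse regular margins. Fu, Qin and Wang \cite{FQW} recently proved the conjecture for all margins, with a sharp relaxation time bound of order $m^2n^2$. Their work also gives a single-swap chain with relaxation time $O(mn\min\{m,n\})$, as we recall below. This is the best earlier bound for arbitrary margins that we know for such a chain.

In this paper we determine how much a careful choice of swap can achieve: the optimal worst-case relaxation time has order $mn$. For square matrices this replaces $n^4$ for the Rectangle Loop algorithm, and $n^3$ for the best earlier single-swap chain, by $n^2$. Section~\ref{sec:old} reviews the existing methods, and Section~\ref{sec:alg} defines the new one. Section~\ref{sec:theory} proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:ex} contains the lower bounds and the comparison with the Rectangle Loop algorithm.

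\section{Existing Methods}\label{sec:old}
Let $\Sigma$ be the set of $m\times n$ binary matrices with row sums $r_1,\dots,r_m$ and column sums $c_1,\dots,c_n$. We assume $|\Sigma|\ge2$ and write $N=\sum_i r_i$. Expectations, variances and inner products refer to the uniform distribution on $\Sigma$. For a symmetric kernel $\Prob$, put
\[
\mathcal E_{\Prob}(f)=\frac12\,\E\sum_B\Prob(A,B)\bigl(f(B)-f(A)\bigr)^2,
\qquad
\trel(\Prob)=\sup_{f\text{ nonconstant}}\frac{\Var f}{\mathcal E_{\Prob}(f)}.
\]
The \emph{relaxation time} $\trel$ is the inverse of the spectral gap. Peskun's order $\Prob\succeq\Prob'$ means that $\Prob(A,B)\ge\Prob'(A,B)$ whenever $A\neq B$. It implies $\trel(\Prob)\le\trel(\Prob')$.

\subsection{Swap Algorithm}
A \emph{checkerboard} is a submatrix equal to $\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$ or $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and a \emph{swap} turns one into the other. Swaps connect $\Sigma$ \cite{Rys}. The swap chain $\Prob_s$ inspects a uniformly random $2\times2$ submatrix and swaps it if possible. By \cite[Theorem 2.2]{FQW}, which is stated for the lazy chain,
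\begin{equation}\label{eq:swap}
\trel(\Prob_s)\le mn(m-1)(n-1)/8 .
\end{equation}

\subsection{Curveball Algorithm}
The Curveball chain picks two rows at random and resamples them uniformly given the others. Write $\E_{ij}$ and $\Var_{ij}$ for the conditional mean and variance given all rows except $i$ and $j$. The central inequality of \cite{FQW} is
\begin{equation}\label{eq:FQW}
\Var f\le\sum_{i<j}\E\Var_{ij}f .
\end{equation}

Let $\alpha_{ij}$ and $\beta_{ij}$ count the columns in which rows $i,j$ read $(1,0)$ and $(0,1)$ respectively, and let $d_{ij}=\alpha_{ij}+\beta_{ij}$. These numbers are determined by the other rows. Given the other rows, swaps in rows $i,j$ form the Johnson graph on the $\beta_{ij}$-subsets of a $d_{ij}$-set. If this graph has more than one vertex, the smallest positive eigenvalue of its Laplacian is $d_{ij}$ \cite{DS}. Hence
\begin{equation}\label{eq:BL}
d_{ij}\Var_{ij}f\le\frac12\,\E_{ij}\sum_{B\sim_{ij}A}\bigl(f(B)-f(A)\bigr)^2,
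\end{equation}
where $B\sim_{ij}A$ means that $A$ and $B$ differ by a swap in rows $i,j$. Carstens and Kleer \cite{CK} used this spectrum to compare the swap and Curveball chains.

By \eqref{eq:FQW} and \eqref{eq:BL}, swapping a uniform checkerboard in a uniform pair of rows gives relaxation time at most $\binom m2 n/4$. This is attained when two rows have sum $n/2$ and all column sums are $1$. To do better, the pair of rows must be chosen differently.

\subsection{Rectangle Loop Algorithm}
The Rectangle Loop chain $\Prob_r$ is defined for \emph{nondegenerate} margins, that is, $0<r_i<n$ and $0<c_k<m$. It starts at a uniform cell and makes two moves. From a one it moves to a uniform zero in the same row, and from a zero it moves to a uniform one in the same column. If the three cells span a checkerboard, it is swapped. Wang \cite{Wang} showed that a swap in rows $i,j$ and columns $k,l$ has probability
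\begin{equation}\label{eq:RL}
\frac1{mn}\Bigl(\frac1{n-r_i}+\frac1{n-r_j}\Bigr)\Bigl(\frac1{c_k}+\frac1{c_l}\Bigr),
\end{equation}
and concluded that $\Prob_r$ is symmetric and $\Prob_r\succeq\Prob_s$.

\section{Weighted Rectangle Algorithm}\label{sec:alg}
Two rows can exchange entries indirectly, through a third row whose sum is near or between theirs. A pair with many such intermediaries seldom needs to be chosen. The new algorithm uses this idea to divide its steps among the pairs.

Transpose the matrix if necessary so that $m\le n$, and sort the rows so that $r_1\ge\dots\ge r_m$. We leave aside the $2\times2$ case, so $n\geq3$. For $i<j$ define
\[
M_{ij}(t)=\#\{l: r_j-t\le r_l\le r_i+t\},
\qquad
w_{ij}=\max_{t\in\{0,1,\dots,r_j\}}\frac{r_i-r_j+t}{M_{ij}(t)},
\]
and
\[
W=\sum_{i<j}w_{ij},\qquad \rho_{ij}=\frac23\binom m2^{-1}+\frac{w_{ij}}{3W}.
\]
The probabilities $\rho_{ij}$ depend only on the row sums and are computed once. We write $\Prob_w$ for the kernel of Algorithm~\ref{alg}.

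\begin{algorithm}[ht]
\caption{Weighted Rectangle Algorithm}\label{alg}
\textbf{Input:} a matrix $A\in\Sigma$ and a number of steps $T$
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Draw a pair of rows $i<j$ with probability $\rho_{ij}$
\If{these rows contain a checkerboard}
\State Draw uniformly a column where they read $(1,0)$
\State Draw uniformly a column where they read $(0,1)$
\State Swap the resulting checkerboard in $A$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

\begin{theorem}\label{thm:main}
For all margins, $\Prob_w$ is symmetric, its unique stationary distribution is uniform on $\Sigma$, and $\Prob_w\succeq\Prob_s$. Moreover,
\[
\trel(\Prob_w)\le\max\Bigl\{13m^2,\ 18000\,N\Bigl(2+\log\frac{mr_1}{N}\Bigr)\Bigr\}\le36000\,mn .
\]
\end{theorem}

The bound comes from the following strengthening of \eqref{eq:FQW}. Write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. Define a function on $\Sigma$ by
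\[
\kappa_{ij}=1+\frac1{500}\sum_{l\ne i,j}\theta_{ij,l},
\qquad
\theta_{ij,l}=\Bigl(1-\frac{|r_i-r_l|+|r_j-r_l|+8}{d_{ij}}\Bigr)^{+},
\]
with $\theta_{ij,l}=0$ when $d_{ij}=0$. Thus $\kappa_{ij}\ge1$, and $\kappa_{ij}$ can be of order $m$.

\begin{theorem}\label{thm:poincare}
For all margins and all $f:\Sigma\to\mathbb R$,
\[
\Var f\le\sum_{i<j}\E\Bigl[\frac{\Var_{ij}f}{\kappa_{ij}}\Bigr].
\]
\end{theorem}

We first deduce Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B\sim_{ij}A$ with $i<j$. The numbers $\alpha=\alpha_{ij}$ and $\beta=\beta_{ij}$ are the same for $A$ and $B$, so
\[
\Prob_w(A,B)=\Prob_w(B,A)=\frac{\rho_{ij}}{\alpha\beta}.
\]
Since $n\ge3$, we have $\alpha\beta\le\lfloor n^2/4\rfloor\le\frac23\binom n2$. Therefore $\Prob_w(A,B)\ge\binom m2^{-1}\binom n2^{-1}=\Prob_s(A,B)$. As swaps connect $\Sigma$, the first assertions follow.

Theorem~\ref{thm:poincare} and \eqref{eq:BL} give
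\begin{equation}\label{eq:ratio}
\trel(\Prob_w)\le\max\frac{\alpha\beta}{d_{ij}\kappa_{ij}\rho_{ij}},
\end{equation}
where the maximum is over matrices and pairs $i<j$ with $\beta\ge1$. Put $\Delta=r_i-r_j$, so that $\alpha=\beta+\Delta$ and $d_{ij}=2\beta+\Delta$. If $\beta\le17$, the ratio in \eqref{eq:ratio} is at most $17/\rho_{ij}\le13m^2$.

If $\beta\ge18$, take $t=\lceil\beta/2\rceil\le r_j$. Every row $l\ne i,j$ counted by $M_{ij}(t)$ has $|r_i-r_l|+|r_j-r_l|\le\Delta+\beta+1$, and so $d_{ij}\theta_{ij,l}\ge\beta-9\ge\beta/2$. It follows that
\[
d_{ij}\kappa_{ij}\ge2\beta+\frac{(M_{ij}(t)-2)\beta}{1000}\ge\frac{M_{ij}(t)\beta}{1000}.
\]
As $\alpha\le2(\Delta+t)$, the ratio in \eqref{eq:ratio} is at most $2000w_{ij}/\rho_{ij}\le6000W$.

It remains to bound $W$. Let $t_{ij}$ attain the maximum defining $w_{ij}$. Since $M_{ij}(t)\ge j-i+1$, the pairs with $t_{ij}\le2(r_i-r_j)$ contribute at most
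\[
3\sum_{i<j}\frac{r_i-r_j}{j-i+1}
\le3\sum_ir_i\log\frac mi
\le3r_1\int_0^{N/r_1}\log\frac mx\,dx
=3N\Bigl(1+\log\frac{mr_1}N\Bigr).
\]
For the first inequality, the coefficient of $r_i$ in the sum is $\sum_{u=2}^{m-i+1}1/u-\sum_{u=2}^{i}1/u\le\log(m/i)$. The second holds because $\log(m/x)$ is decreasing, $0\le r_i\le r_1$ and $\sum_ir_i=N$.

Each remaining pair has $w_{ij}\le\frac32t_{ij}/M_{ij}(t_{ij})$. Fix $j$, and group these pairs according to the number $b\in\{r_j,r_j/2,r_j/4,\dots\}$ with $b/2<t_{ij}\le b$. If $i$ and $i'$ are in the same group, then
\[
0\le r_{i'}-r_j<t_{i'j}/2\le b/2<t_{ij}.
\]
Thus $M_{ij}(t_{ij})$ is at least the size of the group, and the group contributes at most $3b/2$. Summing over $b$ and $j$ gives at most $3N$. Altogether $W\le3N(2+\log(mr_1/N))$. This is at most $6mr_1\le 6mn$, because $x(2-\log x)\le2$ for $0<x\le1$.
\end{proof}

\subsection{Reduction to Three Rows}
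Choose three rows and label them $1,2,3$ in any order. From now on the row sums need not be sorted. Condition on all other rows. Let $D$ be the largest value of $d_{12}$ on the conditional space, and put
\[
s=D-|r_1-r_3|-|r_2-r_3|,
\qquad
\gamma=\begin{cases}s/(81D)&\text{if }s>8,\\0&\text{otherwise.}\end{cases}
\]

\begin{proposition}\label{prop:three}
On the conditional space, let $f_i$ be a function of row $i$ with mean zero, for $i=1,2,3$. Then
\[
(4+\gamma)\,\E[f_1f_2]\le\E(f_1+f_2-f_3)^2 .
\]
\end{proposition}

With $\gamma$ replaced by $0$, this is a dual form of the three-row inequality \cite[Theorem 5.1]{FQW}. The gain $\gamma$ is the new ingredient. To pass to $m$ rows we square the generator, following Caputo \cite{Cap} and \cite{FQW}, but we keep the gain from every third row. We then use the duality argument familiar from H\"ormander's method \cite{Hor} and the Brascamp--Lieb variance inequality \cite{BL}.

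\begin{proof}[Proof of Theorem~\ref{thm:poincare}, assuming Proposition~\ref{prop:three}]
Let $R_{ij}=I-\E_{ij}$. This is an orthogonal projection, and it commutes with multiplication by any function of $d_{ij}$. For a triple $\tau$ of rows, let $H_\tau$ be the sum of its three projections.

First work on a conditional space for $\tau=\{1,2,3\}$. Given $f$ with mean zero, put
\[
f_1=\E_{23}f,\qquad f_2=\E_{13}f,\qquad F=f_1+f_2,\qquad V=\|f_1\|^2+\|f_2\|^2=\langle f,F\rangle .
\]
Proposition~\ref{prop:three} with $f_3=\E_{12}F$ gives $\|F\|^2-\frac2{4+\gamma}\|R_{12}F\|^2\le V$. The positive operators $I+\frac2{2+\gamma}R_{12}$ and $I-\frac2{4+\gamma}R_{12}$ are inverse to each other. By Cauchy--Schwarz,
\[
V^2\le\Bigl(\|f\|^2+\frac2{2+\gamma}\|R_{12}f\|^2\Bigr)V .
\]
Consequently
\[
\langle f,H_\tau f\rangle=\|R_{12}f\|^2+2\|f\|^2-V\ge\|f\|^2+\frac\gamma{2+\gamma}\|R_{12}f\|^2 .
\]
Since $(H_\tau-I)^2\ge0$, we obtain $H_\tau^2-H_\tau\ge\frac\gamma{2+\gamma}R_{12}$ as quadratic forms on functions of mean zero. Both sides annihilate constants, so this holds on all functions.

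At a matrix where $\theta_{12,3}>0$, the inequality $D\ge d_{12}$ gives $s>8$ and $s/D\ge\theta_{12,3}$. As $s\le D$, we always have $\gamma/(2+\gamma)\ge\theta_{12,3}/163$. Average over the three choices of the third row and remove the conditioning. This gives
\[
H_\tau^2-H_\tau\ge\tfrac1{500}\bigl(\theta_{12,3}R_{12}+\theta_{13,2}R_{13}+\theta_{23,1}R_{23}\bigr)
\]
on $L^2(\Sigma)$.

Now let $H=\sum_{i<j}R_{ij}$. Resampling two rows requires only their entrywise sum, and it preserves that sum. Projections for disjoint pairs therefore commute, and their products are positive semidefinite. Two distinct pairs that intersect lie in exactly one triple. Hence
\begin{equation}\label{eq:square}
H^2\ge H+\sum_\tau(H_\tau^2-H_\tau)\ge\sum_{i<j}\kappa_{ij}R_{ij}.
\end{equation}
The kernel of $H$ consists of the constants, because swaps connect $\Sigma$. So any $f$ with mean zero can be written as $f=Hg$. Then
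\[
\|f\|^2=\sum_{i<j}\langle R_{ij}g,R_{ij}f\rangle
\le\Bigl(\sum_{i<j}\E\bigl[\kappa_{ij}(R_{ij}g)^2\bigr]\Bigr)^{1/2}
\Bigl(\sum_{i<j}\E\Bigl[\frac{\Var_{ij}f}{\kappa_{ij}}\Bigr]\Bigr)^{1/2}.
\]
By \eqref{eq:square}, the first factor is at most $\|Hg\|=\|f\|$. The theorem follows.
\end{proof}

\subsection{The Three-Row Model}
The rest of Section~\ref{sec:theory} proves Proposition~\ref{prop:three}, and all expectations are on the conditional space. The encoding below, and the separation of functions into counts and harmonics, come from \cite{FQW}.

Discard the columns that are constant on the three rows. Call a remaining column \emph{positive} if it has a single one and \emph{negative} if it has a single zero. Let $n_+$ and $n_-$ be their numbers. Let $X_i$ be the set of columns whose exceptional entry is in row $i$, and suppose it has $a_i$ positive and $b_i$ negative columns. Row $i$ and $X_i$ determine each other. The row sums fix $\delta_i=a_i-b_i$, with $\delta_i-\delta_j=r_i-r_j$. Subject to these constraints, the partition $(X_1,X_2,X_3)$ is uniform.

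Put $\eps_i=|\delta_i|$ and $k_i=\min\{a_i,b_i\}$, so that $a_i=k_i+\delta_i^+$ and $b_i=k_i+\delta_i^-$. The sum $K=k_1+k_2+k_3$ is constant. Every vector $k$ of nonnegative integers with this sum occurs, with probability proportional to
\begin{equation}\label{eq:law}
\prod_{i=1}^3\frac1{k_i!\,(k_i+\eps_i)!}.
\end{equation}
Since $d_{12}=|X_1|+|X_2|$, we have
\[
D=2K+\eps_1+\eps_2,\qquad s=D-|\delta_1-\delta_3|-|\delta_2-\delta_3|.
\]

\begin{lemma}\label{lem:s}
Suppose $s>0$. Then:
\begin{enumerate}
\item[(a)] $K+\eps_i\ge s/2$ for $i=1,2,3$, and $K+\eps_3\le D$;
\item[(b)] if $\delta_1>0$, then $\delta_3^-\le K+\eps_2$;
\item[(c)] if $s>2K$, then the $\delta_i$ are all positive or all negative.
\end{enumerate}
\end{lemma}
\begin{proof}
By the triangle inequality, $D-s$ is at least $|\eps_1-\eps_2|$ and at least $|\eps_1+\eps_2-2\eps_3|$. This gives (a). If $\delta_1\delta_3\le0$, then $|\delta_1-\delta_3|=\eps_1+\eps_3$, so
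\[
s\le2K+\eps_2-\eps_3-|\eps_2-\eps_3|=2K-2(\eps_3-\eps_2)^+.
\]
This gives (b). Together with its counterpart for $\delta_2\delta_3\le0$, it also gives (c).
\end{proof}

Consider the quadratic forms
\[
\cC=\E[f_1f_2],\qquad
\cS=\E(f_1+f_2-f_3)^2-4\cC=\sum_i\E f_i^2-2\sum_{i<j}\E[f_if_j].
\]
We must show that $\cS\ge\gamma\cC$. Both forms are invariant under permutations of the positive columns and under permutations of the negative columns.

We use the following standard decomposition \cite{Fil,Sag}. The real functions of an $a$-subset $X$ of a $\nu$-set are a direct sum of pairwise nonisomorphic, absolutely irreducible representations of the symmetric group, indexed by $0\le p\le\min\{a,\nu-a\}$. The $p$-th is spanned by the products $\prod_{t=1}^p(\one_{x_t\in X}-\one_{y_t\in X})$ over $p$ disjoint pairs $(x_t,y_t)$. For two values of $a$ at which it occurs, sending each product to the same product is an isomorphism.

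By Schur's lemma, an invariant quadratic form splits over the isotypic components. On each component it is the tensor product of an invariant inner product with a form on the multiplicity space. So a linear inequality between $\cS$ and $\cC$ need only be checked on triples
\begin{equation}\label{eq:type}
f_i=g_i(k_i)\chi(X_i),\qquad\chi(X)=\prod_{t=1}^{p+q}(\one_{x_t\in X}-\one_{y_t\in X}),
\end{equation}
where $\chi$ uses $p$ fixed pairs of positive columns and $q$ fixed pairs of negative columns, all disjoint. We call these triples of \emph{type $(p,q)$}, and abbreviate $g_i(k_i)$ to $g_i$.

Suppose $p+q\ge1$. With $(x)_p$ denoting the falling factorial, put
\[
\sigma=(-1)^{p+q},\qquad z_i=(a_i)_p(b_i)_q,\qquad Z_i=(n_+-a_i)_p(n_--b_i)_q .
\]
The function $\chi(X_i)^2$ is the indicator that each pair has exactly one member in $X_i$. For $i\neq j$, the function $\sigma\chi(X_i)\chi(X_j)$ is the indicator that each pair is split between $X_i$ and $X_j$. Given $k$, these events have probabilities $\lambda z_iZ_i$ and $\lambda z_iz_j$, where $\lambda=2^{p+q}/((n_+)_{2p}(n_-)_{2q})$. Dropping the common factor $\lambda$, we get
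\begin{equation}\label{eq:forms}
\begin{aligned}
\cC&=\sigma\,\E[z_1z_2g_1g_2],\\
\cS&=\E\Bigl[\sum_{i<j}z_iz_j(g_i-\sigma g_j)^2+\sum_iz_i\Bigl(Z_i-\sum_{j\ne i}z_j\Bigr)g_i^2\Bigr].
\end{aligned}
\end{equation}
Here $Z_1$ counts the ordered lists of $p$ distinct positive and $q$ distinct negative columns in $X_2\cup X_3$, and $Z_1-z_2-z_3$ counts those that meet both $X_2$ and $X_3$. The other indices are similar. Thus \emph{every term of $\cS$ in \eqref{eq:forms} is nonnegative}.

We will also use, for $x,y>0$, the elementary inequalities
\begin{equation}\label{eq:series}
x(G_1+G_3)^2+y(G_2+G_3)^2\ge\frac{xy}{x+y}(G_1-G_2)^2,
\qquad(G_1-G_2)^2\ge-4G_1G_2 .
\end{equation}

\begin{lemma}\label{lem:onesign}
Let $(X_1,X_2,X_3)$ be a uniform partition of a nonempty set into parts of fixed sizes $a_1,a_2,a_3$. For functions $f_i(X_i)$ with mean zero,
\[
4\,\E[f_1f_2]\le\Bigl(1-\frac{a_3}{a_1+a_2+a_3}\Bigr)\E(f_1+f_2-f_3)^2 .
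\]
\end{lemma}
\begin{proof}
This is the model with $n_-=0$, and the claim is $(a_1+a_2)\cS\ge4a_3\cC$. Only types $(p,0)$ with $p\ge1$ occur. We may assume $a_1a_2>0$, since otherwise $\cC=0$.

For $p=1$, apply \eqref{eq:series} to the terms $a_1a_3(g_1+g_3)^2+a_2a_3(g_2+g_3)^2$ of $\cS$. For $p\ge2$, counting lists with exactly one member in $X_3$ gives
\[
Z_1-z_2-z_3\ge p\,a_3(a_2)_{p-1}\ge\frac{2a_3z_2}{a_1+a_2}.
\]
The same holds with $1$ and $2$ exchanged. Hence $(a_1+a_2)\cS\ge2a_3z_1z_2(g_1^2+g_2^2)\ge4a_3\cC$.
\end{proof}

\subsection{Functions of the Counts}
For type $(0,0)$, the argument in \cite{FQW} is a path coupling. To obtain a gain, we instead represent two independent copies of $k$ by random sets. We then condition on the unions and intersections of these sets, a familiar device for correlation inequalities.

\begin{lemma}\label{lem:counts}
For triples of type $(0,0)$ with mean zero, $\cS\ge\gamma\cC$.
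\end{lemma}
\begin{proof}
We may assume $K\ge1$ and $\cC\ge0$, since $\cS\geq-4\cC$. We may also take $g_3=\E[g_1+g_2\mid k_3]$, which minimizes $\cS$. Then $Y=g_1+g_2-g_3$ satisfies $\E[Y\mid k_3]=0$.

Let $k'$ be an independent copy of $k$, and let $L_i=k_i+k_i'+\eps_i$. Given $k$ and $k'$, choose independent uniform subsets $U_i,U_i'$ of $\{1,\dots,L_i\}$ of sizes $k_i,k_i'$. By \eqref{eq:law}, the probability of a complete outcome is proportional to
\[
\prod_i\frac{\binom{L_i}{k_i}^{-1}\binom{L_i}{k_i'}^{-1}}{k_i!\,(k_i+\eps_i)!\,k_i'!\,(k_i'+\eps_i)!}=\prod_i\frac1{(L_i!)^2}.
\]
Condition on all $L_i$, $U_i\cup U_i'$ and $U_i\cap U_i'$, and put $\nu_i=|U_i\triangle U_i'|$. The only remaining constraint is $\sum_i|U_i|=\sum_i|U_i'|$. So the sets $U_i\setminus U_i'$ together form a uniformly random half of the disjoint union of the sets $U_i\triangle U_i'$.

Their sizes can therefore be generated as follows. Take $\nu_1+\nu_2+\nu_3$ objects, half of them marked. Partition them uniformly into parts of sizes $\nu_1,\nu_2,\nu_3$, and count the marked objects in each part. In this representation $F_i=g_i(k_i)-g_i(k_i')$ is a function of the $i$-th part. Its conditional mean is zero, by exchanging the two copies.

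Apply Lemma~\ref{lem:onesign} to the $F_i$, which all vanish if all $\nu_i$ do. Since $\E[F_1F_2]=2\cC$ and $\sum_i\nu_i\le2K$, we get
\[
8\cC\le\E\Bigl[\Bigl(1-\frac{\nu_3}{2K}\Bigr)(Y-Y')^2\Bigr],
\]
where $Y'$ is $Y$ evaluated at $k'$. Reading $0/0$ as $0$, we have
\[
\E[\nu_3\mid k,k']=k_3+k_3'-\frac{2k_3k_3'}{L_3}\ge\frac{k_3+k_3'}2 .
\]
Insert this bound and expand the square. The cross term vanishes because $\E[Y\mid k_3]=0$. With $x=\E k_3/K$, we obtain
\[
8\cC\le2\,\E\Bigl[\Bigl(1-\frac{k_3+k_3'}{4K}\Bigr)Y^2\Bigr]\le2\Bigl(1-\frac x4\Bigr)\E Y^2 .
\]
Hence $\cS=\E Y^2-4\cC\ge x\cC$.

It remains to show $x\ge\gamma$ when $s>8$. Lowering $k_i$ by one in \eqref{eq:law} shows that $\E[k_i(k_i+\eps_i)]$ does not depend on $i$. Choose $i$ with $\E k_i\ge K/3$. By Lemma~\ref{lem:s}(a) and Jensen's inequality,
\[
D\,\E k_3\ge\E[k_3(k_3+\eps_3)]=\E[k_i(k_i+\eps_i)]\ge\frac{K(K+\eps_i)}9\ge\frac{Ks}{18}.
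\]
Thus $x\ge s/(18D)\ge\gamma$.
\end{proof}

\subsection{The Remaining Types}
\begin{lemma}\label{lem:harm}
For triples of type $(p,q)$ with $p+q\ge1$, $\cS\ge\gamma\cC$.
\end{lemma}
\begin{proof}
Since $\cS\ge0$, we may assume $s>8$ and $\cC\ge0$. Exchanging zeros and ones preserves $K$, $D$ and $s$, so type $(0,1)$ reduces to type $(1,0)$. There are three cases. In the first two we prove
\begin{equation}\label{eq:goal}
\cS\ge\frac s{32D}\,\E\bigl[z_1z_2g_i^2\,\one_{k_i\le K/2}\bigr]\qquad(i=1,2).
\end{equation}
This suffices. Indeed, at least one of $k_1,k_2$ is at most $K/2$, and $\sigma g_1g_2\le(g_1-\sigma g_2)^2+\frac54g_i^2$ for both $i=1$ and $i=2$. Thus \eqref{eq:forms} and \eqref{eq:goal} give $\cC\le(1+80D/s)\cS\le\cS/\gamma$.

By symmetry, it is enough to prove \eqref{eq:goal} for $i=1$. Condition on $X_1$ with $k_1\le K/2$. This fixes
\[
h=k_2+k_3\ge K/2,\qquad u=a_2+b_3,\qquad v=a_3+b_2,\qquad d=u+v .
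\]
Among the $d$ columns outside $X_1$, the ones of row $2$ form a uniform subset of size $u$. A positive column lies in $X_2$ exactly when it is in this subset, and a negative column exactly when it is not.

\medskip\noindent\emph{Case 1: $p+q\ge2$.}
The number $\eps_2+\eps_3-|\delta_2-\delta_3|$ is nonnegative and is at least $s-2K$. Therefore
\[
\min\{u,v\}=h+\frac{\eps_2+\eps_3-|\delta_2-\delta_3|}2\ge\frac K2+\frac{s-2K}4=\frac s4>2 .
\]
Also $|u-v|=|\delta_2-\delta_3|\le D-s$. So both $u/v$ and $v/u$ are at least $s/(4D)$.

Fix one of the $Z_1$ lists. It lies inside $X_2$ with probability $\pi=(u)_p(v)_q/(d)_{p+q}$. We claim that it meets both $X_2$ and $X_3$ with probability at least $\pi s/(4D)$. Assume $\pi>0$. Its intersection with $X_3$ equals a specified positive member, a specified negative member, or a specified pair of members of opposite signs with respective probabilities
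\[
\frac{v-q}{u-p+1}\,\pi,\qquad\frac{u-p}{v-q+1}\,\pi,\qquad\pi .
\]
If $q=0$, the first proves the claim, and if $p=0$, the second does. If $p=q=1$, the first two add up to at least $\frac12(v/u+u/v)\pi\ge\pi$. If $p,q\ge1$ and $p+q\ge3$, the third proves the claim. Summing over the lists gives
\[
\E[Z_1-z_2-z_3\mid X_1]\ge\frac s{4D}\,\E[z_2\mid X_1].
\]
Multiply by $z_1g_1^2$ and use \eqref{eq:forms} to obtain \eqref{eq:goal}.

\medskip\noindent\emph{Case 2: type $(1,0)$ and $K\ge s/4$.}
For this type,
\begin{equation}\label{eq:one}
\cS=\E\sum_{i<j}a_ia_j(g_i+g_j)^2,\qquad\cC=-\E[a_1a_2g_1g_2].
\end{equation}
Applying Cauchy--Schwarz to $2g_1=(g_1+g_2)+(g_1+g_3)-(g_2+g_3)$ gives
\[
\cS\ge\frac4{n_+}\,\E[a_1a_2a_3g_1^2].
\]
Given $X_1$, the number $a=a_2+a_3$ is fixed. We have $a\ge h\ge s/8>1$, so $a\ge2$. Moreover,
\[
\E[a_2\mid X_1]=\frac{au}d,\qquad
\E[a_2a_3\mid X_1]=\frac{a(a-1)uv}{d(d-1)}\ge\frac{av}{2d}\,\E[a_2\mid X_1].
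\]
So it suffices to show that $2av/(n_+d)\ge s/(32D)$.

Put $y=h+\eps_2+\delta_3^+$. Then
\[
av=(h+\delta_3^++\delta_2^+)(h+\delta_3^++\delta_2^-)\ge hy .
\]
Both $n_+$ and $d$ are at most $n_++n_-=D+\eps_3\le2D$. If $\delta_1\le0$, then $n_+=K+\delta_2^++\delta_3^+\le2y$. If $\delta_1>0$, then Lemma~\ref{lem:s}(b) gives $d=h+y+\delta_3^-\le4y$. In both cases $n_+d\le8yD$. Thus $2av/(n_+d)\ge h/(4D)\ge s/(32D)$.

\medskip\noindent\emph{Case 3: type $(1,0)$ and $K<s/4$.}
Here we argue directly from \eqref{eq:one}, without conditioning. By Lemma~\ref{lem:s}, the $\delta_i$ have the same sign and every $\eps_i$ exceeds $s/4$.

If the $\delta_i$ are positive, then $a_3/(a_1+a_2)\ge s/(4D)$ at every state. By \eqref{eq:series},
\[
\cS\ge\frac s{4D}\,\E\bigl[a_1a_2(g_1-g_2)^2\bigr]\ge\frac sD\,\cC .
\]

If the $\delta_i$ are negative, then $a_i=k_i$ and $K=n_+\ge2$. In the term of \eqref{eq:one} indexed by $i,j$, substitute $k=\xi+e_i+e_j$. Here $e_i$ is a unit vector, and $\xi$ ranges over nonnegative integer vectors with sum $K-2$. Put
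\[
G_i=g_i(\xi_i+1),\qquad B_i=\xi_i+1+\eps_i,\qquad\omega(\xi)=\prod_i\frac1{\xi_i!\,B_i!}.
\]
The weight \eqref{eq:law} multiplied by $k_ik_j$ equals $\omega(\xi)B_l$, where $l$ is the third index. Up to a common positive factor,
\begin{align*}
\cS&=\sum_\xi\omega(\xi)\bigl[B_3(G_1+G_2)^2+B_2(G_1+G_3)^2+B_1(G_2+G_3)^2\bigr],\\
\cC&=-\sum_\xi\omega(\xi)B_3G_1G_2 .
\end{align*}
We have $B_1,B_2\ge s/4$ and $B_3\le D$, so $B_1B_2/(B_1+B_2)\ge sB_3/(8D)$. By \eqref{eq:series}, $\cS\ge s\,\cC/(2D)$.
\end{proof}

Lemmas~\ref{lem:counts} and~\ref{lem:harm} cover all triples \eqref{eq:type}. This proves Proposition~\ref{prop:three}, and with it Theorems~\ref{thm:main} and~\ref{thm:poincare}.

\section{Examples and Applications}\label{sec:ex}
\subsection{A Lower Bound for All Single-Swap Chains}
\begin{theorem}\label{thm:lower}
Suppose that all row sums are equal. Every symmetric kernel $\Prob$ that makes at most one swap per step satisfies
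\[
\trel(\Prob)\ge\frac1{2m}\sum_kc_k(m-c_k).
\]
\end{theorem}
\begin{proof}
The rows are exchangeable, so the entry $A_{ik}$ has mean $c_k/m$. Hence $\sum_{i,k}\Var A_{ik}=\sum_kc_k(m-c_k)/m$. A step changes at most four entries, so $\sum_{i,k}\mathcal E_\Prob(A_{ik})\le2$.
\end{proof}

For even $m,n$ with $r_i=n/2$ and $c_k=m/2$, the bound is $mn/8$. Adding a zero row or column handles odd dimensions. Thus the order $mn$ in Theorem~\ref{thm:main} is optimal. Furthermore, if the row sums are equal and at least $m$, and all $c_k\le m/2$, the two theorems give $N/4\le\trel(\Prob_w)\le36000N$. So $\Prob_w$ is optimal up to a constant for each such pair of margins.

\subsection{Comparison with the Rectangle Loop Algorithm}
\begin{theorem}\label{thm:RL}
For all $m,n\ge6$, the maximum of $\trel(\Prob_r)$ over nondegenerate margins lies between $mn(m-3)(n-3)/8$ and $mn(m-1)(n-1)/8$.
\end{theorem}
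\begin{proof}
The upper bound follows from \eqref{eq:swap} and $\Prob_r\succeq\Prob_s$. For the lower bound, take the margins of
\[
\begin{pmatrix}\one&\one&C\\ \one&I_2&\mathbf0\\ I_2&\mathbf0&\mathbf0\end{pmatrix}.
\]
The row blocks have sizes $m-4,2,2$ and the column blocks have sizes $2,2,n-4$. Bold blocks are constant, and $C$ is filled like a chessboard. These margins are nondegenerate.

For a set $U$ of rows and a set $J$ of columns, the margins determine the number of ones in $U\times J$ minus the number in $U^c\times J^c$. This difference takes its largest conceivable value when $U$ is the first row block and $J$ is the first two column blocks. It also does so when $U$ is the first two row blocks and $J$ is the first column block. Hence the bold blocks are the same throughout $\Sigma$.

The central block is therefore always a checkerboard, and only its own swap changes it. By \eqref{eq:RL}, that swap has probability $4/(mn(m-3)(n-3))$. The $\pm1$-valued function that records the central block is an eigenfunction with eigenvalue $1-8/(mn(m-3)(n-3))$.
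\end{proof}

Combining the two algorithms keeps the advantage of each.

\begin{corollary}\label{cor:mix}
Suppose the margins are nondegenerate.
\begin{enumerate}
\item[(a)] For $0<\eta<1$, the symmetric kernel $\Prob=(1-\eta)\Prob_r+\eta\Prob_w$ satisfies $\Prob\succeq\Prob_s$ and $\Prob\succeq(1-\eta)\Prob_r+\eta I$. Its relaxation time is at most $36000\,mn/\eta$.
\item[(b)] If all $r_i\le n/3$, then $\Prob=\Prob_r+\frac13(\Prob_w-I)$ is a symmetric kernel with $\Prob\succeq\Prob_r$. Its relaxation time is at most $108000\,mn$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (b), the Rectangle Loop starts at a zero with probability at least $2/3$. Its second column is then uniform among at least $2n/3$ candidates, of which at most $n/3$ complete a checkerboard. So $\Prob_r(A,A)\ge1/3$, and $\Prob$ is a Markov kernel. The remaining claims follow from Theorem~\ref{thm:main}, from $\Prob_r\succeq\Prob_s$, and from the linearity of $\mathcal E_\Prob$ in $\Prob$.
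\end{proof}

\subsection{Test Statistics}
Suppose a statistic $f$ changes by at most $1$ under every swap. Then $\mathcal E_{\Prob_w}(f)\le1/2$, so $\Var f=O(mn)$ under the null model, whatever the margins. For an arbitrary $f$, the average of $f$ over $T$ steps of the stationary chain $\Prob_w$ has variance at most $2\trel(\Prob_w)\Var f/T$. Thus $O(mn)$ steps per effective sample always suffice. On the margins in the proof of Theorem~\ref{thm:RL}, the Rectangle Loop algorithm needs order $m^2n^2$ steps per effective sample of a central entry.

\section{Discussion}
Among reversible chains that make one swap at a time, the best worst-case relaxation time is $\Theta(mn)$. It is achieved by choosing pairs of rows with probabilities computed from the row sums alone.

Our bounds count steps, and the constants have not been optimized. A direct implementation of Algorithm~\ref{alg} scans two rows at cost $O(n)$ per step, so we do not claim a better running time than the Curveball algorithm. It would be useful to reach relaxation time $O(mn)$ with a constant cost per step.

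Two further questions remain. We have combined relaxation time $O(mn)$ with exact Peskun domination of the Rectangle Loop chain only under the hypothesis of Corollary~\ref{cor:mix}(b). For other margins we lose the factor $1-\eta$, and we do not know whether this is necessary. Also, the term $m^2$ dominates the bound of Theorem~\ref{thm:main} for very sparse matrices. We do not know whether some single-swap chain has relaxation time nearly linear in $N$ for all margins.

\begin{thebibliography}{CDHL05}
\bibitem[BC89]{BC} J. Besag and P. Clifford. Generalized Monte Carlo significance tests. \emph{Biometrika}, 76:633--642, 1989.
\bibitem[BL76]{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.
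\bibitem[Cap08]{Cap} P. Caputo. On the spectral gap of the Kac walk and other binary collision processes. \emph{ALEA}, 4:205--222, 2008.
\bibitem[CDHL05]{CDHL} Y. Chen, P. Diaconis, S. P. Holmes and J. S. Liu. Sequential Monte Carlo methods for statistical analysis of tables. \emph{J. Amer. Statist. Assoc.}, 100:109--120, 2005.
\bibitem[CK18]{CK} C. J. Carstens and P. Kleer. Speeding up switch Markov chains for sampling bipartite graphs with given degree sequence. In \emph{APPROX/RANDOM}, 2018.
\bibitem[DS87]{DS} P. Diaconis and M. Shahshahani. Time to reach stationarity in the Bernoulli--Laplace diffusion model. \emph{SIAM J. Math. Anal.}, 18:208--218, 1987.
\bibitem[Fil16]{Fil} Y. Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. \emph{Electron. J. Combin.}, 23(1):P1.23, 2016.
\bibitem[FQW26]{FQW} W. Fu, Q. Qin and G. Wang. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636, 2026.
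\bibitem[H\"or65]{Hor} L. H\"ormander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. \emph{Acta Math.}, 113:89--152, 1965.
\bibitem[KTV99]{KTV} R. Kannan, P. Tetali and S. Vempala. Simple Markov-chain algorithms for generating bipartite graphs and tournaments. \emph{Random Structures Algorithms}, 14:293--308, 1999.
\bibitem[NWZ26]{NWZ} Z. Nie, G. Wang and P. Zhang. The Snake algorithm: a rejection-free sampler for binary matrices with fixed margins. arXiv:2608.17531, 2026.
\bibitem[Pes73]{Pes} P. H. Peskun. Optimum Monte-Carlo sampling using Markov chains. \emph{Biometrika}, 60:607--612, 1973.
\bibitem[Rys57]{Rys} H. J. Ryser. Combinatorial properties of matrices of zeros and ones. \emph{Canad. J. Math.}, 9:371--377, 1957.
\bibitem[Sag01]{Sag} B. E. Sagan. \emph{The Symmetric Group}. Springer, second edition, 2001.
\bibitem[SNB+14]{Str} G. Strona, D. Nappo, F. Boccacci, S. Fattorini and J. San-Miguel-Ayanz. A fast and unbiased procedure to randomize ecological binary matrices with fixed row and column totals. \emph{Nature Commun.}, 5:4114, 2014.
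\bibitem[TY23]{TY} K. Tikhomirov and P. Youssef. Sharp Poincar\'e and log-Sobolev inequalities for the switch chain on regular bipartite graphs. \emph{Probab. Theory Related Fields}, 185:89--184, 2023.
\bibitem[Ver08]{Ver} N. D. Verhelst. An efficient MCMC algorithm to sample binary matrices with fixed marginals. \emph{Psychometrika}, 73:705--728, 2008.
\bibitem[Wan19]{Wang} G. Wang. A fast MCMC for the uniform sampling of binary matrices with fixed margins. arXiv:1904.03836, 2019.
\end{thebibliography}
\end{document}
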